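# Symmetry and superlinear convergence in Dantzig–Wolfe type decomposition of variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the Dantzig–Wolfe type methods of Luna, Sagastizábal and Solodov converge to a regular, strictly complementary solution of a smooth variational inequality. The subproblems are uniformly strongly monotone and Lipschitz, and are posed over a polytope. The multipliers are not stabilized. In this setting the rate is always at least R-linear. With exact or Newton subproblems it is Q-superlinear if the Jacobian at the solution is symmetric, as in convex programming. With exact subproblems and a symmetric Jacobian, the worst-case R-order is $2$ for one active coupling constraint and $1+(\ln q-\ln\ln q+O(1))/q$ for $q$ of them. By contrast, every nonsymmetric positive definite matrix is the Jacobian of a problem on which exact subproblems give only linear convergence. Two extra columns per iteration, obtained by a ratio test, restore superlinear convergence without symmetry.

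**Keywords** variational inequality · Dantzig–Wolfe decomposition · column generation · superlinear convergence · order of convergence

**Mathematics Subject Classification** 90C33 · 65K15 · 49M27

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, let $S_g\subset\mathbb R^n$ be a polytope, and let $S_h=\{x:h(x)\le0\}$, where $h:\mathbb R^n\to\mathbb R^m$ is convex and differentiable. The problem $\mathrm{VI}(F,S_h\cap S_g)$ asks for

$$\bar x\in S_h\cap S_g\quad\text{with}\quad\langle F(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\in S_h\cap S_g.\tag{1}$$

We write $L(x,\mu)=F(x)+h'(x)^\top\mu$ and call $(\bar x,\bar\mu)$ a KKT pair if

$$\bar x\text{ solves }\mathrm{VI}(L(\cdot,\bar\mu),S_g),\qquad 0\le\bar\mu\perp h(\bar x)\le0.\tag{2}$$

Dantzig–Wolfe decomposition [3] alternates between two problems. The subproblem prices the coupling constraints $h$ at the current multiplier and produces a point of $S_g$, called a column. The master problem is (1) with $S_g$ replaced by the convex hull of the columns, and it produces the next multiplier. Fuller and Chung [6,2] carried this scheme over to variational inequalities. Luna, Sagastizábal and Solodov [15] developed it into a general class whose subproblems may use exact, constant, Jacobi or Newton approximations of $L$.

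The theorems in these papers, in the extension to quasi-variational inequalities [11], and in the abstract framework [14] concern global convergence. Finite termination is classical when the columns are vertices, and it holds for nonlinear column generation under additional hypotheses [7]. Rates are available for Frank–Wolfe methods, which price no constraints; see [13] for minimization and [9] for variational inequalities. We know of no published local rate for the methods of [15].

The presence of Newton subproblems in [15] raises a question: *can the decomposition as a whole converge superlinearly?* Its multiplier update contains no Newton step, and unstabilized column generation is known for slow final convergence. However, the master problem of [15] keeps the true $F$ and $h$, so it has more information than a cutting-plane model does.

We answer the question for runs converging to a regular, strictly complementary solution of a smooth problem, with uniformly strongly monotone and Lipschitz subproblems. The precise assumptions are in Section 2.3. Let $q\ge1$ be the number of active coupling constraints, let $e_k$ be the error of the $k$-th master solution, and let $\tau_q>1$ be defined by

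$$\tau_q^{\,q+1}=\tau_q^{\,q}+2.\tag{3}$$

* Convergence is always at least R-linear (Theorem 1).
* Suppose the Jacobian of $L$ is symmetric on the optimal face of $S_g$. With exact or Newton subproblems, $e_{k+1}=o(e_k)$ and $e_{k+q+p}=O(e_k^{p+1})$ for every $p\ge1$ (Theorem 2).
* In the symmetric case with exact subproblems, the worst-case R-order lies between $\tau_{2q-1}$ and $\tau_q$. It equals $2$ for $q=1$, and $1+(\ln q-\ln\ln q+O(1))/q$ for large $q$ (Corollary 1).
* For every nonsymmetric positive definite Jacobian, exact subproblems can give merely linear convergence, already for $q=1$ (Theorem 4).
* If the endpoints of the chord of $S_g$ through the last two columns are added to the master problem, convergence is Q-superlinear without symmetry. For exact or Newton subproblems, the bound $e_{k+q+p}=O(e_k^{p+1})$ then holds as well (Theorem 3).

The closest results we know come from other areas. The $(q+1)$-point secant method has R-order at least the positive root of $t^{q+1}=t^q+1$, provided its iterates stay in general position [16, Sec. 11.3]. The subspace method of [12] for eigenvalue optimization is proved there to be superlinear for one parameter, and for several parameters when additional points are sampled. Both analyses rest on interpolation equations, whereas a convex hull supplies only inequalities. Our main observation is that, under symmetry, these inequalities make the multiplier errors pairwise almost obtuse. This takes the place of a general position hypothesis.

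Section 2 describes the algorithm and the assumptions, Section 3 proves the rates, and Section 4 constructs the worst-case examples.

As for notation, $a\lesssim b$ means that $a\le Cb$ for all sufficiently large values of the iteration indices involved, with $C$ independent of those indices. We write $a\asymp b$ if also $b\lesssim a$. A matrix $H$, symmetric or not, is positive definite on a subspace $T$ if $\langle Hx,x\rangle>0$ for $0\ne x\in T$. It is symmetric on $T$ if $\langle Hx,y\rangle=\langle x,Hy\rangle$ for $x,y\in T$. The R-order of a positive sequence $e_k\to0$ is $\liminf_k|\ln e_k|^{1/k}$. The vector of ones is $\mathbf 1$.

## 2 The algorithmic framework

The following is Algorithm 1 of [15] for single-valued data, with each subproblem solved without error. Our $x^k,\mu^k,y^k$ are denoted $x_M^k,\mu_M^k,x_S^{k+1}$ there.

**Algorithm 1**

1. Take $x^0\in S_g$ with $h(x^0)<0$, take $\mu^0\ge0$, and set $k=0$.
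2. **Subproblem.** Select a map $\hat F^k$ with $\hat F^k(x^k)=L(x^k,\mu^k)$. Let $y^k$ solve $\mathrm{VI}(\hat F^k,S_g)$.
3. **Master problem.** Select a finite set $X^{k+1}\subset S_g$ containing $x^0,y^0,\dots,y^k$. Let $x^{k+1}$ solve $\mathrm{VI}(F,S_h\cap\operatorname{conv}X^{k+1})$, and let $\mu^{k+1}$ be any associated multiplier of the $h$-constraints.
4. Increase $k$ by one and return to Step 2.

For $k\ge1$, the master solution satisfies

$$\langle L(x^k,\mu^k),z-x^k\rangle\ge0\quad\text{for all }z\in X^k,\qquad0\le\mu^k\perp h(x^k)\le0.\tag{4}$$

### 2.1 Approximations in the subproblems

A subproblem is *exact* if $\hat F^k=L(\cdot,\mu^k)$. It is a *Newton* subproblem if $\hat F^k$ is the linearization of $L(\cdot,\mu^k)$ at $x^k$. For the smooth data considered below, both satisfy

$$\|\hat F^k(y^k)-L(y^k,\mu^k)\|=O(\|y^k-x^k\|^2).\tag{5}$$

We also use the weaker condition

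$$\|\hat F^k(y^k)-L(y^k,\mu^k)\|=o(\|y^k-x^k\|),\tag{6}$$

modeled on that of Dennis and Moré [4]. The Jacobi, Newton–Jacobi and regularized constant approximations of [15] need not satisfy either condition.

### 2.2 Additional columns in the master problem

Theorems 1 and 2 allow any choice of $X^k$ in Step 3. In particular, they cover the projected points of [15, Sec. 2.3] and master problems with one convex hull per block.

Theorem 3 uses the following choice.

**Chord rule.** If $k\ge1$ and $y^k\ne y^{k-1}$, intersect $S_g$ with the line through these two points. Put both endpoints of the resulting segment in $X^{k+1}$ and in all later sets.

When $S_g$ is given by linear inequalities, this costs one two-sided ratio test. Prolonging columns to the relative boundary is an idea found in [7,8]. Here it is applied in both directions along the difference of successive columns.

### 2.3 Assumptions

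Fix a KKT pair $(\bar x,\bar\mu)$ and put $g=L(\bar x,\bar\mu)$. Let $\Phi$ be the face of $S_g$ on which $\langle g,\cdot\rangle$ is minimal, and let $T$ be the subspace parallel to $\Phi$. Let $A\in\mathbb R^{q\times n}$, $q\ge1$, be the Jacobian at $\bar x$ of the active components of $h$.

**(A1)** The derivatives $F'$ and $h''$ exist and are Lipschitz near $\bar x$.

**(A2)** Strict complementarity holds: $\bar\mu_i>0$ whenever $h_i(\bar x)=0$, and $\bar x$ lies in the relative interior of $\Phi$.

**(A3)** The solution is regular: $AT=\mathbb R^q$, and $H=L'_x(\bar x,\bar\mu)$ is positive definite on $T$.

**(A4)** The maps $\hat F^k$ are Lipschitz on $S_g$ with a common constant, and strongly monotone on $S_g$ with a common modulus $\sigma>0$.

**(A5)** The sequence $(x^k,\mu^k)$ converges to $(\bar x,\bar\mu)$.

Monotonicity of $F$ is not assumed. By (A4) and the definition of $y^k$,

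$$\langle L(x^k,\mu^k),y^k-x^k\rangle\le-\sigma\|y^k-x^k\|^2.\tag{7}$$

Assumption (A5) follows from (A4) whenever the KKT pair is unique, for example when $F$ is strictly monotone and (A2), (A3) hold. This is the argument of [15, Theorem 1], which is short in our setting. Taking $z=x^0$ in (4) and using convexity gives $-\langle\mu^k,h(x^0)\rangle\le\langle F(x^k),x^0-x^k\rangle$, so $\{\mu^k\}$ is bounded. At any accumulation point $(x,\mu,y)$ of $(x^k,\mu^k,y^k)$, (4) gives $\langle L(x,\mu),y-x\rangle\ge0$, and then (7) gives $y=x$. Thus $\hat F^k(y^k)\to L(x,\mu)$ along the subsequence. Passing to the limit in the subproblem and in the complementarity condition of (4) yields (2).

## 3 Convergence analysis

Assumptions (A1)–(A5) hold throughout this section. We translate so that $\bar x=0$. We suppose that $x^k\ne\bar x$ for all $k$, since otherwise the solution is found in finitely many steps.

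For large $k$ the inactive constraints have zero multipliers, so we discard them. The remaining ones satisfy $h(x^k)=0$ by (A2). Define

$$\nu^k=\mu^k-\bar\mu,\qquad e_k=\|x^k\|,\qquad r_k=\|\nu^k\|,\qquad d_k=\|y^k-x^k\|,$$

$$w^k=L(x^k,\mu^k)-g,\qquad s_k=\langle g,x^k\rangle\ge0,\qquad t_k=\langle g+w^k,x^k\rangle .$$

Taylor expansion gives

$$w^k=Hx^k+A^\top\nu^k+O\big(e_k(e_k+r_k)\big),\qquad Ax^k=O(e_k^2).\tag{8}$$

Let the columns of $Z$ be an orthonormal basis of $T$, and set

$$P=Z(Z^\top HZ)^{-1}Z^\top,\qquad M=APA^\top,\qquad\varepsilon^k=\hat F^k(y^k)-g-Hy^k-A^\top\nu^k.$$

Note that $Z^\top g=0$ and that $PHx=x$ for $x\in T$. By (A3), $Z^\top A^\top$ is injective and $M$ is positive definite.

We first show that the columns identify the optimal face, in the manner of [1]. The master solutions need not do so, because they may give weight to early columns. The quantity $s_k$ accounts for this.

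**Proposition 1** *There are $\kappa,\beta>0$ such that the following hold for all large $k$.*

1. *$\operatorname{dist}(x,T)\le\kappa\langle g,x\rangle$ for all $x\in S_g$.*
2. *$\|y^k\|\lesssim e_k+r_k$, $y^k\in T$, and*
$$y^k=-P(A^\top\nu^k+\varepsilon^k).\tag{9}$$
3. *For all $z\in X^k\cap T$,*
$$\langle w^k,z\rangle\ge t_k\ge\beta e_k^2+\tfrac12s_k,\tag{10}$$
*whereas*
$$\langle w^k,y^k\rangle\le t_k-\sigma d_k^2.\tag{11}$$

*Proof* For large $\kappa$, the first assertion holds at each vertex of $S_g$. It extends to $S_g$ by convexity.

By (A4) and (8), $\hat F^k(0)=g+A^\top\nu^k+O(e_k)$. Since $\langle\hat F^k(y^k),y^k\rangle\le0\le\langle g,y^k\rangle$, strong monotonicity gives

$$\sigma\|y^k\|^2\le\langle g-\hat F^k(0),y^k\rangle=-\langle\nu^k,Ay^k\rangle+O(e_k\|y^k\|).\tag{12}$$

Hence $\|y^k\|\lesssim e_k+r_k\to0$ and $\hat F^k(y^k)\to g$. By (A2), the orthogonal projection of $y^k$ on $T$ eventually lies in $\Phi$. Testing the subproblem with this projection, we obtain

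$$\langle g,y^k\rangle\le\|\hat F^k(y^k)-g\|\operatorname{dist}(y^k,T)\le o(1)\,\langle g,y^k\rangle.$$

So $y^k$ eventually lies in $\Phi$, and indeed in its relative interior. Therefore $Z^\top\hat F^k(y^k)=0$, which gives (9).

Let $2\beta$ be the minimum of $\langle Hx,x\rangle$ over unit vectors of $T$. Splitting $x^k$ along $T$ and $T^\perp$ and using item 1 gives $\langle Hx^k,x^k\rangle\ge2\beta e_k^2-O(e_ks_k)$. By (8),

$$t_k\ge s_k+2\beta e_k^2-O(e_ks_k)-o(e_k^2)\ge\beta e_k^2+\tfrac12s_k.$$

The other two inequalities are (4) and (7), because $g\perp T$. □

**Proposition 2** *For $j<k$,*

$$r_k+\|w^k\|+\|y^k\|\lesssim e_k,\qquad e_k\lesssim\|y^j\|\lesssim e_j,\qquad d_k\asymp e_k.$$

*Proof* Suppose that $e_k/r_k\to0$ along a subsequence. Refining it, assume that $\nu^k/r_k\to v$ and $y^k/r_k\to u$, where $\|v\|=1$.

From $Z^\top\hat F^k(y^k)=0$ and (A4) we get $\|Z^\top A^\top\nu^k\|\lesssim\|y^k\|+e_k$, so $u\ne0$. Then (12) gives $\langle v,Au\rangle\le-\sigma\|u\|^2<0$. On the other hand, $w^k/r_k\to A^\top v$, and $\langle w^k,y^j\rangle\ge0$ for large $j<k$ by (10). Dividing by $r_kr_j$ and taking limits along the subsequence gives $\langle v,Au\rangle\ge0$, a contradiction.

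Thus $r_k\lesssim e_k$, and the bounds on $w^k$ and $y^k$ follow. Next, (10) gives $\beta e_k^2\le\|w^k\|\|y^j\|$, so $e_k\lesssim\|y^j\|$.

Clearly $d_k\lesssim e_k$. For the converse, Taylor expansion gives

$$\|\varepsilon^k\|\le\|\hat F^k(y^k)-L(y^k,\mu^k)\|+O\big(\|y^k\|(\|y^k\|+r_k)\big).\tag{13}$$

The first term is $O(d_k)$, since the two maps are Lipschitz near $\bar x$ and agree at $x^k$. By (9), $M\nu^k=-Ay^k-AP\varepsilon^k$, and by (8), $\|Ay^k\|\lesssim d_k+e_k^2$. Hence $r_k\lesssim d_k+e_k^2$. Using (9) again, $e_k\le d_k+\|y^k\|\lesssim d_k+e_k^2$, so $e_k\lesssim d_k$. □

**Theorem 1** *Under (A1)–(A5), there is an integer $N$ such that $e_{k+N}\le e_k/2$ for all large $k$. In particular, $(x^k,\mu^k)$ converges R-linearly.*

*Proof* Fix a large index $a$. For $k>a$, Proposition 2 and (10) give $\|w^k\|\lesssim e_a$ and $0\le t_k\le\langle w^k,y^a\rangle\lesssim e_a^2$. So the points $(w^k/e_a,\,t_k/e_a^2)$ lie in a bounded set that does not depend on $a$.

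Given $\eta>0$, there is therefore an $N$, independent of $a$, such that two of these points, with indices $a<j<k\le a+N$, are within distance $\eta$. By (10) and (11),

$$\sigma d_j^2\le t_j-t_k+\langle w^k-w^j,y^j\rangle\lesssim\eta e_a^2.$$

Hence $e_{a+N}\lesssim e_j\lesssim d_j\lesssim\sqrt\eta\,e_a$, with constants independent of $\eta$. Choose $\eta$ small, and recall that $r_k\lesssim e_k$. □

The next estimate is the only place where symmetry is essential.

**Proposition 3** *If $H$ is symmetric on $T$, there is a constant $C$ such that, for all large $j<k$,*

$$\langle M\nu^k,\nu^j\rangle+\tfrac\beta2e_k^2\le Ce_k\|\varepsilon^j\|.\tag{14}$$

*Proof* The matrices $APH$ and $A$ agree on $T$. By (8) and Proposition 1,

$$APHx^k=Ax^k+O(s_k)=O(e_k^2+s_k).$$

Thus $APw^k=M\nu^k+O(e_k^2+s_k)$. Since $P$ is now symmetric, (9) and (10) give

$$\begin{aligned}\beta e_k^2+\tfrac12s_k\le\langle w^k,y^j\rangle&=-\langle APw^k,\nu^j\rangle+O(e_k\|\varepsilon^j\|)\\&=-\langle M\nu^k,\nu^j\rangle+O\big(r_j(e_k^2+s_k)\big)+O(e_k\|\varepsilon^j\|).\end{aligned}$$

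Because $r_j\to0$, the middle term can be absorbed on the left. □

At most $q+1$ vectors in $\mathbb R^q$ can have pairwise negative inner products. We need a quantitative form of this fact. Its proof uses the classical sign pattern of the Cholesky factor of an M-matrix.

**Lemma 1** *Let $N>q$, $0<\eta\le1$ and $\theta_1,\dots,\theta_N\ge0$. Suppose that $c_0,\dots,c_N\in\mathbb R^q$ have norm at most $1$ and satisfy*

$$\langle c_i,c_j\rangle\le\eta\quad(i\ne j),\qquad\langle c_i,c_{i-1}\rangle\le\eta-\theta_i\quad(1\le i\le N).$$

*Then $\theta_1\cdots\theta_N\le(2N+3)^N\eta^{N-q}$.*

*Proof* Let $G$ be the Gram matrix of the $c_i$, and put $B=G+\eta((N+2)I-\mathbf 1\mathbf 1^\top)$. Then $B$ is positive definite, its off-diagonal entries are nonpositive, and $B_{i,i-1}\le-\theta_i$. Its eigenvalues are at most $2N+3$. Since $\operatorname{rank}G\le q$, at most $q$ of them exceed $(N+2)\eta$.

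Write $B=RR^\top$, with $R$ lower triangular and $R_{ii}>0$. Induction on $j$ shows that, for $i>j$,

$$R_{ij}R_{jj}=B_{ij}-\sum_{l<j}R_{il}R_{jl}\le B_{ij}\le0.$$

Hence the solution of $R\xi=(1,0,\dots,0)^\top$ is nonnegative, with $\xi_0=1/R_{00}$ and $\xi_i\ge\theta_i\xi_{i-1}/(R_{ii}R_{i-1,i-1})$. It follows that

$$\frac1{\lambda_{\min}(B)}\ge(B^{-1})_{N0}=\frac{\xi_N}{R_{NN}}\ge\frac{\theta_1\cdots\theta_N}{\det B}.$$

So $\theta_1\cdots\theta_N$ is at most the product of the $N$ largest eigenvalues of $B$. □

**Theorem 2** *Assume (A1)–(A5), and let $H$ be symmetric on $T$.*

1. *If (6) holds, then $e_{k+1}=o(e_k)$ and $r_k=o(e_k)$.*
2. *If (5) holds, then $e_{k+q+p}=O(e_k^{p+1})$ for each integer $p\ge1$. Hence the R-order of $\{e_k\}$ is at least $\max_{p\ge1}(p+1)^{1/(q+p)}$.*
3. *If the subproblems are exact, the R-order is also at least $\tau_{2q-1}$.*

*Proof* The matrix $M$ is symmetric positive definite. Put $c^k=M^{1/2}\nu^k/e_k$, which is bounded by Proposition 2. Dividing (14) by $e_ke_j$ gives

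$$\langle c^k,c^j\rangle+\frac\beta2\,\frac{e_k}{e_j}\le C\,\frac{\|\varepsilon^j\|}{e_j}\qquad(j<k).\tag{15}$$

Under (6), the right-hand side tends to zero by (13). Every accumulation point $c$ of $\{c^k\}$ therefore satisfies $\langle c,c\rangle\le0$, so $c^k\to0$. Taking $j=k-1$ in (15) completes item 1.

Under (5) we have $\|\varepsilon^j\|\lesssim e_j^2$, so the right-hand side of (15) is $O(e_a)$ for all $j\ge a$. Apply Lemma 1 to $c^a,\dots,c^{a+N}$ with

$$N=q+p,\qquad\theta_i=\frac\beta2\,\frac{e_{a+i}}{e_{a+i-1}},\qquad\eta\asymp e_a.$$

The product of the $\theta_i$ telescopes, and we get $e_{a+N}/e_a\lesssim e_a^p$. Iterating along each residue class modulo $N$ gives $|\ln e_k|\gtrsim(p+1)^{k/N}$. This proves item 2.

For item 3 we measure multipliers in the inner product defined by $M$, which affects only constants. For exact subproblems, (9) and (13) give $\|y^j\|\lesssim r_j$ and $\|\varepsilon^j\|\lesssim r_j^2$. Thus $e_k\lesssim r_{k-1}$. Together with item 1, this shows that $r_k$ is eventually positive and decreasing.

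At most $2q$ unit vectors in $\mathbb R^q$ have pairwise nonpositive inner products [17]. By compactness, there is $\delta>0$ such that among any $2q+1$ nonzero vectors, some two make an angle with cosine at least $\delta$. Call such a pair *acute*.

If $j<k$ and $\nu^j,\nu^k$ are acute, then (14) gives $r_k\lesssim e_kr_j$. Applying (14) to the indices $k-1$ and $k$, we obtain

$$e_k^2\lesssim r_kr_{k-1}+e_kr_{k-1}^2\lesssim e_kr_jr_{k-1}.$$

Therefore $r_k\le C_1^2r_{k-1}r_j^2$ for some constant $C_1$. Put $\ell_k=-\ln(C_1r_k)$. From some index $k_0$ on, $\ell_k$ is positive and increasing, and

$$\ell_k-\ell_{k-1}\ge2\ell_j\quad\text{whenever $k_0\le j<k$ and $\nu^j,\nu^k$ are acute.}$$

Let $k_0\le J\le N-2q$. The indices $k\in[J,N]$ with no acute partner in $[J,k)$ are pairwise non-acute, so there are at most $2q$ of them. Hence at least $N+1-2q-J$ of the increments $\ell_k-\ell_{k-1}$, $k_0<k\le N$, are at least $2\ell_J$. We can thus assign distinct increments to $J=N-2q,N-2q-1,\dots,k_0$ in turn, which gives

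$$\ell_N\ge\Lambda_N:=\ell_{k_0}+2\sum_{J=k_0}^{N-2q}\ell_J .$$

For large $N$ it follows that $\Lambda_N\ge\Lambda_{N-1}+2\Lambda_{N-2q}$. By induction and (3), $\Lambda_N\gtrsim\tau_{2q-1}^N$. Since $e_{N+1}\lesssim r_N$, item 3 follows. □

*Remark 1* Suppose that $H$ is symmetric on $T$, that $F$ and $h$ are affine, and that the subproblems are exact. Then $\varepsilon^j=0$, and (14) would produce infinitely many vectors with pairwise negative inner products. So in this case $x^k=\bar x$ for some finite $k$.

We now drop symmetry. The chord rule turns inequality (10) into an approximate equation. The last step of the proof compares a triangular matrix with one of low rank, a device used for greedy reduced bases in [5].

**Theorem 3** *Assume (A1)–(A5), and let the chord rule be used. Then $e_{k+1}=o(e_k)$. If (5) also holds, then $e_{k+q+p}=O(e_k^{p+1})$ for each integer $p\ge1$.*

*Proof* Let $j$ be large and $y^{j-1}\ne y^j$. The line through these points lies in $T$; let $u$ be its unit direction. By (A2), the chord has endpoints $y^j+\rho_+u$ and $y^j-\rho_-u$, where $\rho_\pm$ are bounded below by a positive constant independent of $j$. Using both endpoints in (10) gives $|\langle w^k,u\rangle|\lesssim\|w^k\|\|y^j\|$ for $k>j$. Hence

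$$|\langle w^k,y^{j-1}-y^j\rangle|\lesssim e_ke_{j-1}^2\qquad(j<k).\tag{16}$$

This is also true, trivially, if $y^{j-1}=y^j$.

Take a subsequence along which $e_{k+1}/e_k$ tends to its upper limit, $w^{k+1}/e_{k+1}\to w$, and $y^k/e_k\to y$. By Theorem 1 and Proposition 2, $\sum_{i\ge j}e_i^2\lesssim e_j^2$. Summing (16) therefore gives

$$|\langle w^{k+1},y^j-y^k\rangle|\lesssim e_{k+1}e_j^2\qquad(j<k).$$

Divide by $e_{k+1}e_j$. Letting first $k$ and then $j$ tend to infinity along the subsequence yields $\langle w,y\rangle=0$. But by (10),

$$\beta\,\frac{e_{k+1}}{e_k}\le\Big\langle\frac{w^{k+1}}{e_{k+1}},\frac{y^k}{e_k}\Big\rangle,$$

so the upper limit is zero.

Now assume (5). Let $N=q+p$, let $a$ be large, and define the $N\times N$ matrix

$$V_{kj}=\frac{\langle w^k,y^{j-1}-y^j\rangle}{e_ke_{j-1}},\qquad a<k,j\le a+N.$$

Its entries are bounded. By (10) and (11), $V_{kk}\ge\sigma d_k^2/(e_ke_{k-1})\gtrsim e_k/e_{k-1}$. By (16), the entries below the diagonal are $O(e_a)$. By (9) and $\|\varepsilon^j\|\lesssim e_j^2$,

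$$V_{kj}=\Big\langle\frac{AP^\top w^k}{e_k},\frac{\nu^j-\nu^{j-1}}{e_{j-1}}\Big\rangle+O(e_a).$$

Thus the upper triangular part of $V$ is within $O(e_a)$ of a matrix of rank at most $q$. At least $p$ of its singular values are then $O(e_a)$, and the others are bounded. Taking its determinant gives $e_{a+N}/e_a\lesssim\prod_kV_{kk}\lesssim e_a^p$. □

## 4 Worst-case examples

In both examples $S_g=[-1,1]^n$, $\bar x=0$, $\bar\mu=\mathbf 1$ and $g=0$, so that $T=\mathbb R^n$. The map $F$ is smooth and strongly monotone, $h$ is linear with independent rows, and the subproblems are exact. Hence (A1)–(A5) hold, and each subproblem and master problem has a unique solution. The master multipliers are unique too, so neither example depends on how ties are broken.

### 4.1 Nonsymmetric Jacobians

Without symmetry the method can behave like *regula falsi*: all new multipliers fall on one side of $\bar\mu$, and one old column is used forever.

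**Theorem 4** *Let $H\in\mathbb R^{n\times n}$ be positive definite and not symmetric. There is a problem as above, with $q=1$ and $F'(\bar x)=H$, and there are starting data, for which Algorithm 1 with exact subproblems and $X^{k+1}=\{x^0,y^0,\dots,y^k\}$ satisfies $\lim_ke_{k+1}/e_k\in(0,1)$.*

*Proof* If $H^\top v$ were parallel to $Hv$ for every $v$, then $H^\top$ would be a scalar multiple of $H$. Positive definiteness would force the scalar to be $1$. So there is a $v$ for which they are not parallel, and we normalize it by $\langle Hv,v\rangle=1$.

Put $b=Hv$, and choose $u\perp b$ with $\langle Hu,v\rangle=-1$. Let $\alpha=\langle Hu,u\rangle>0$. Define

$$F(x)=b+H\big(x-\varphi(\langle b,x\rangle)u\big),\qquad h(x)=-\langle b,x\rangle.$$

Here $\varphi$ is smooth, $\varphi(t)=t^2$ near $0$, and $\sup|\varphi'|$ is small enough to make $F$ strongly monotone. For small $\nu$, the subproblem with multiplier $1+\nu$ has the solution $y(\nu)=\nu v+\nu^2u$.

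Take $\delta>0$ small, $x^0=y(\delta)$ and $\nu^0\in(-\delta,0)$. Suppose that $\nu^0<\dots<\nu^{k-1}=:\xi<0$, and set

$$\lambda=-\delta\xi,\qquad\nu=-\lambda\big(1-\alpha(\delta+\xi)\big).$$

The point $\lambda u$ lies strictly between $y(\xi)$ and $y(\delta)$, and $h(\lambda u)=0$. Moreover,

$$\langle L(\lambda u,1+\nu),y(t)-\lambda u\rangle=\langle\lambda Hu-\nu b,\;tv+(t^2-\lambda)u\rangle=\lambda\alpha(t-\xi)(t-\delta).$$

This is nonnegative at every column, so $x^k=\lambda u$. Any multiplier must give equality in (4) at both $y(\xi)$ and $y(\delta)$, and this forces $\nu^k=\nu$. Thus

$$\nu^k=\delta\big(1-\alpha(\delta+\nu^{k-1})\big)\nu^{k-1}\in(\delta\nu^{k-1},0).$$

The induction continues, and $\nu^k\to0$. Since $e_k=\delta|\nu^{k-1}|\,\|u\|$, we get $e_{k+1}/e_k\to\delta(1-\alpha\delta)$. □

### 4.2 Symmetric Jacobians

**Theorem 5** *For every $q\ge1$ there is a problem as above, with $n=q+1$ and $F$ a gradient, on which a run of Algorithm 1 with exact subproblems has $|\ln e_k|\asymp\tau_q^k$. The run uses $q-1$ additional initial columns and no other additional columns.*

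*Proof* **The problem.** Write $x=(z,\zeta)\in\mathbb R^q\times\mathbb R$. Let $h(x)=-z$ and $F=\nabla f$, where near the origin

$$f(z,\zeta)=\langle\mathbf 1,z\rangle+\tfrac12\|z\|^2+\tfrac12\big(\zeta-\|z\|^2\big)^2.$$

Cutting off the cubic and quartic terms smoothly outside a small ball makes $f$ strongly convex. For small $\nu$, the subproblem with multiplier $\mathbf 1+\nu$ has the solution $y(\nu)=(\nu,\|\nu\|^2)$. For small $e>0$ and any $c\in\mathbb R^q$,

$$\big\langle L((0,e),\mathbf 1+ec),\;y(\nu)-(0,e)\big\rangle=e\big(\|\nu\|^2-e-\langle c,\nu\rangle\big).\tag{17}$$

**Reference directions.** Let $\gamma=1/(2\cos\frac\pi{q+2})$. Extend an orthonormal basis of $\mathbb R^{q+2}$ to a sequence $(b_j)_{j\in\mathbb Z}$ with $b_{j+q+2}=-b_j$, and define $Ub_j=b_{j+1}$. The matrix $\Gamma=I-\gamma(U+U^\top)$ has eigenvalues $1-2\gamma\cos\frac{(2l+1)\pi}{q+2}$, $0\le l\le q+1$. It is therefore positive semidefinite of rank $q$.

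Identifying its range with $\mathbb R^q$, we obtain unit vectors $\bar v_j=\Gamma^{1/2}b_j$ with $\bar v_{j+q+2}=-\bar v_j$ and

$$\langle\bar v_j,\bar v_{j+l}\rangle=\begin{cases}-\gamma,&l=1,\\0,&2\le l\le q,\\\gamma,&l=q+1.\end{cases}$$

Such configurations are known as Napier cycles [10].

The Gram matrix of $l\le q+1$ consecutive vectors is tridiagonal. Its smallest eigenvalue is $1-2\gamma\cos\frac\pi{l+1}$, with a positive eigenvector. Hence any $q$ consecutive vectors are independent, and any $q+1$ consecutive vectors have the origin in the interior of their convex hull. We choose coordinates so that $\bar v_{-q}$ has positive entries.

**The run.** For small $\delta>0$, set $\nu^j=\delta^{j+q+1}\bar v_j$ for $-q\le j\le0$. Take

$$x^0=y(\nu^{-q}),\qquad\mu^0=\mathbf 1+\nu^0,\qquad X^k=\{y(\nu^j):-q\le j<k\}.$$

Write $v_j=\nu^j/r_j$, and put $v_{-q-1}=\bar v_{-q-1}$. We prove by induction that

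$$\|v_j-\bar v_j\|\le\sqrt\delta,\qquad0<r_j\le\delta^{\max\{j,1\}}r_{j-1}\qquad(j>-q).\tag{18}$$

This holds for $j\le0$. In the induction step, all estimates are valid for every $k\ge1$, with constants depending only on $q$.

Assume (18) for $j<k$, and put $i=k-q-1$. Consider the linear system

$$e+\langle c,\nu^j\rangle=r_j^2\qquad(i\le j\le k-1).$$

With $c=r_i\hat c$ and $e=r_ir_{k-1}\hat e$, it becomes

$$\frac{r_{k-1}}{r_j}\,\hat e+\langle\hat c,v_j\rangle=\frac{r_j}{r_i}\qquad(i\le j\le k-1).\tag{19}$$

By (18), this is an $O(\sqrt\delta)$ perturbation of the nonsingular system

$$\langle\hat c,\bar v_i\rangle=1,\qquad\langle\hat c,\bar v_j\rangle=0\quad(i<j<k-1),\qquad\hat e+\langle\hat c,\bar v_{k-1}\rangle=0.$$

Therefore $\hat c=\bar v_k/\gamma+O(\sqrt\delta)$ and $\hat e=1+O(\sqrt\delta)$.

For small $\delta$, the origin is a strictly positive convex combination of $\nu^i,\dots,\nu^{k-1}$. The same combination of the corresponding columns equals $(0,e)$. For $j<i$ we have $e+\langle c,\nu^j\rangle=O(r_ir_j)=O(\delta r_j^2)$. So (17) is nonnegative at all columns, and $x^k=(0,e)$. Equality in (4) at the last $q+1$ columns determines the multiplier, so $\nu^k=ec$. Consequently

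$$e_k\asymp r_{k-1}r_{k-q-1},\qquad r_k\asymp r_{k-1}r_{k-q-1}^2,\qquad v_k=\bar v_k+O(\sqrt\delta).\tag{20}$$

Since $r_{k-q-1}\le\delta^k$, the second part of (18) follows for $j=k$.

To obtain the first part, note that the middle equations of (19) give

$$\langle v_k,v_j\rangle=O(\delta^{\max\{k-q,1\}})\qquad(k-q\le j\le k-2).$$

The corresponding relations hold at earlier steps, and without error among the initial vectors. Hence both $v_k$ and $-v_{k-q-2}$ have inner products $O(\delta^{\max\{k-2q,1\}})$ with the $q-1$ vectors $v_{k-q},\dots,v_{k-2}$, which are uniformly independent. Both are also unit vectors within $O(\sqrt\delta)$ of $\bar v_k$, so they approximate the same unit normal to the span of those $q-1$ vectors. Thus

$$\|v_k+v_{k-q-2}\|=O(\delta^{\max\{k-2q,1\}}).$$

Summing these estimates back to an initial index, in steps of $q+2$, gives $\|v_k-\bar v_k\|=O(\delta)\le\sqrt\delta$. This completes the induction.

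**The order.** Put $\ell_k=-\ln r_k$. By (20), there is $K$ with $|\ell_k-\ell_{k-1}-2\ell_{k-q-1}|\le2K$. Then $\ell_k-K$ is a supersolution, and $\ell_k+K$ a subsolution, of the recurrence $a_k=a_{k-1}+2a_{k-q-1}$. Since $\ell_k\to\infty$, comparison with multiples of $\tau_q^k$ gives $\ell_k\asymp\tau_q^k$. The claim now follows from (20). □

Let $\rho_q$ be the infimum of the R-orders of $\{e_k\}$ over all $n$ and all runs that never reach $\bar x$ and satisfy (A1)–(A5), with $q$ active coupling constraints, exact subproblems, and $H$ symmetric on $T$.

**Corollary 1** *For every $q\ge1$,*

$$\max\Big\{\tau_{2q-1},\ \max_{p\ge1}(p+1)^{1/(q+p)}\Big\}\le\rho_q\le\tau_q.$$

*In particular $\rho_1=2$, and as $q\to\infty$,*

$$\rho_q=1+\frac{\ln q-\ln\ln q+O(1)}q.$$

*Proof* The two bounds are Theorems 2 and 5, and $\tau_1=2$. Taking $p=\lceil q/\ln q\rceil$ gives

$$\rho_q\ge1+\frac{\ln(p+1)}{q+p}=1+\frac{\ln q-\ln\ln q+O(1)}q.$$

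For $t=1+(\ln q-\ln\ln q+1)/q$, we have $t^q(t-1)\to\exp(1)>2$. So $\tau_q\le t$ for large $q$. □

## Concluding remarks

Under (A1)–(A5), unstabilized Dantzig–Wolfe decomposition with exact or Newton subproblems converges superlinearly when the Jacobian is symmetric on the optimal face. The guaranteed order depends on the number of active coupling constraints and not on the number of variables. Equilibrium problems typically lack this symmetry, and for them even exact subproblems can give a merely linear rate. The chord rule removes this obstacle without solving any further subproblem.

The results are asymptotic. The constants, and the iteration from which the estimates hold, depend on the problem and on the run, and we have not tested the chord rule numerically. The proofs use both polyhedrality of $S_g$ and strict complementarity. We have not determined $\rho_q$ exactly for $q\ge2$. For instance, Corollary 1 gives $1.54<\rho_2<1.70$, and we do not know whether $\rho_q=\tau_q$.
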